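# Exact Simulation of Fractional Brownian Surfaces Without Padding: The Drift Needs Rank of Order $(\log n)^{d-1}$

Claude

*Autonomous unpublished manuscript*

Stein (2002) simulated fractional Brownian surfaces exactly, in the sense of reproducing their variogram, by adding a random linear drift to a periodic Gaussian field. This work determines how far the period can be reduced if the drift may be any random function of finite rank. For a grid with $n$ steps per side in dimension $d\ge2$, the unpadded torus with $2n$ points per side gives exact simulations for every exponent $\alpha\in(0,2)$, once $O(\log^{d-1}n)$ random sinusoids are added. No drift whose rank is of smaller order can do so, even if it depends on the periodic field. A small relative padding $\varepsilon\ge 1/n$ reduces the optimal rank to order $\log^{d-1}(1/\varepsilon)$, whereas fewer than $2n$ points per side require rank at least $n^{d-1}/2$. The same results hold for Matérn fields of any fixed smoothness. On a ball of diameter 1, period 2 is always attainable with finite rank, but not with a linear drift when $\alpha>(5-d)/2$.

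**Key Words:** Circulant embedding; Fast Fourier transform; Intrinsic embedding; Matérn covariance.

## 1. INTRODUCTION

A fractional Brownian surface with exponent $\alpha\in(0,2)$ is a Gaussian random field $Z$ on $\mathbb R^d$ with variogram
$$\tfrac12\operatorname{var}\{Z(x+y)-Z(y)\}=|x|^\alpha .$$
Throughout, $d\ge2$ and all fields have mean zero. As in Stein (2002), a simulation is called exact if it is Gaussian and has the right variogram, so that all increments have the right joint law.

Suppose that $Z$ is wanted on the grid $\{0,1/n,\dots,1\}^d$. Circulant embedding (Wood and Chan 1994; Dietrich and Newsam 1997) places the grid in a discrete torus with $N$ points per side. A stationary field on this torus can be generated by one fast Fourier transform. The smallest torus on which all distances within the grid are preserved has $N=2n$, and any excess is called padding. Padding is normally needed to make the covariance on the torus positive semidefinite.

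Stein (2002), building on Stein (2001), used an isotropic covariance that equals $c_0-r^\alpha+c_2r^2$ for $r\le1$ and vanishes for $r\ge R$. An independent random linear function then cancels the quadratic term. He proved that $R=1$ is possible for $\alpha\le3/2$ when $d=2$ and for $\alpha\le1$ when $d=3$, and that $R=2$ is possible for the remaining $\alpha$ in these dimensions. Since the grid must fit in a ball of diameter 1, his method has $N\approx2R\sqrt d\,n$.

Later exact methods also rely on padding. Gneiting et al. (2006) extended Stein's constructions to broad classes of planar models. Helgason, Pipiras, and Abry (2014) and Bachmayr, Cohen, and Migliorati (2018) used smooth truncations of the covariance. For a fixed Matérn model with smoothness at least $1/2$, Graham et al. (2018) showed that the plain embedding succeeds with $N=O(n\log n)$. Bachmayr et al. (2020) obtained $N=O(n)$ by smooth truncation, with a constant that grows with the correlation length. Kutri and Scheichl (2024) dispensed with padding at the price of an error in the covariance.

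Corrections of low rank are familiar as approximations. Lane, Glindemann, and Dainty (1992) added a few long waves to periodic simulations of optical turbulence. Geoga (2024) approximated covariance matrices of time series by a circulant plus a matrix of low rank. Stein's linear drift can be viewed as a correction of rank $d$ that is exact. The present work asks what exact corrections of higher rank can achieve, and finds the order of the optimal rank as a function of the padding.

Section 2 states the results for fractional Brownian surfaces on cubes and balls. Section 3 compares costs. Section 4 extends the results to a class that includes the Matérn models. The Appendix contains all proofs.

## 2. THEORETICAL RESULTS

Write $\gamma(x)=|x|^\alpha$. An *embedding of rank $m$* on a set $S$ is a field
$$Z(x)=Y(x)+\sum_{j=1}^mX_jf_j(x),\qquad x\in S,\tag{2.1}$$
that has variogram $\gamma$ on $S$. Here $Y$ is stationary and periodic in each coordinate, the $f_j$ are arbitrary real functions, and $(Y,X_1,\dots,X_m)$ is jointly Gaussian. The sum is called the drift. The $X_j$ may depend on $Y$, so corrections by kriging are included.

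The lower bounds apply to all embeddings (2.1). The constructions use only *sinusoidal drifts*
$$W(x)=\sum_{l=1}^{m/2}a_l\{X_l\cos(\omega_l\cdot x)+X_l'\sin(\omega_l\cdot x)\}.$$
The $a_l$ and $\omega_l$ are nonrandom, and the $X_l,X_l'$ are independent standard normal variables, independent of $Y$. The variogram of $W$ is $\sum_la_l^2\{1-\cos(\omega_l\cdot x)\}$.

In this section $c$ and $C$ are positive constants that depend only on $d$ and $\alpha$.

**Theorem 1.** *For $0<\varepsilon\le1/2$ there are a stationary Gaussian field $Y$ on $\mathbb R^d$ with period 2 and a sinusoidal drift $W$ of rank at most $C\log^{d-1}(1/\varepsilon)$ with the following property. The variogram of $Y+W$ equals $\gamma(x)$ whenever $|x_i|\in[0,1-\varepsilon]\cup\{1\}$ for every $i$.*

In particular, $Y+W$ is exact on the whole cube $[0,1-\varepsilon]^d$. The isolated value $|x_i|=1$ is what allows the padding to be removed entirely on a grid.

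Let $m(n,N)$ be the least rank of an embedding on $\{0,1/n,\dots,1\}^d$ in which $Y$ is stationary on $n^{-1}\mathbb Z^d$ with period $N/n$.

**Theorem 2.** *(a) Let $2n\le N\le4n$ and put*
$$\ell=\log\Big(2+\frac n{N-2n+1}\Big).$$
*Then*
$$c\,\ell^{\,d-1}\le1+m(n,N)\le C\ell^{\,d-1},$$
*and the upper bound is attained with a sinusoidal drift. In particular, $m(n,2n)$ is of exact order $\log^{d-1}n$ as $n\to\infty$.*

*(b) If $N<2n$, then $m(n,N)\ge\{(n+1)^{d-1}-1\}/2$.*

The exponent $d-1$ has a geometric explanation. Repeating $\gamma$ periodically from $[-1,1]^d$ creates a crease along each face, and the drift has to remove the crease up to an error that is a power of $\varepsilon$. The crease is an analytic function of $d-1$ variables, so about $\log^{d-1}(1/\varepsilon)$ numbers describe it to that accuracy. The main difficulty is to remove it while keeping the spectra of both $W$ and $Y$ nonnegative.

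For simulation on a ball, the set of lags touches its periodic images only at isolated points, and a drift of bounded rank suffices.

**Theorem 3.** *On a ball of diameter 1 there is an embedding with period 2 and a sinusoidal drift of rank at most $C$. There is no embedding of finite rank with period less than 2.*

Thus the torus that corresponds to Stein's $R=1$ is available for every $\alpha$ and $d$. A linear drift does not always reach it.

**Theorem 4.** *Let $\alpha\in(0,2)$ satisfy $\alpha>(5-d)/2$. No continuous stationary covariance function with period 2 equals $c_0-|x|^\alpha+q(x)$ for all $|x|\le1$, whatever the constant $c_0$ and the quadratic form $q$.*

Theorem 4 assumes neither isotropy nor compact support outside the ball. It shows that Stein's thresholds, $3/2$ for $d=2$ and $1$ for $d=3$, cannot be raised by any use of the corners of the torus.

## 3. COMPUTATIONAL COST

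Table 1 compares the sizes of the transforms that are proven to give exact simulations.

*Table 1. Size of the fast Fourier transform divided by $n^d$, for large $n$.*

| | Stein (2002), $R=1$ | Stein (2002), $R=2$ | Theorem 2, all $\alpha$ |
|---|---|---|---|
| $d=2$ | 8 ($\alpha\le3/2$) | 32 | 4 |
| $d=3$ | 41.6 ($\alpha\le1$) | 332.6 | 8 |

Stein's torus can be reduced to side $(1+R\sqrt d)n$ by letting the supports of the periodic images overlap, as in Bachmayr et al. (2020). Even for $R=1$ this leaves the factors 5.8 and 20.4.

A drift of rank $m$ costs $O(mn^d)$ operations per realization. For $d=2$ and $N=2n$ this is $O(n^2\log n)$, the same order as the transform. For $d\ge3$ a little padding is preferable. If $N-2n$ is of order $n/\log n$, then $N^d\sim(2n)^d$, and the drift costs $O\{n^d(\log\log n)^{d-1}\}=o(n^d\log n)$ operations in any fixed dimension.

These counts exclude the one-time choice of frequencies and amplitudes, which the proof obtains from an existence theorem for cubature rules. The constants have not been optimized, and no claim is made about running times at a particular $n$.

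## 4. STATIONARY RANDOM FIELDS

The proofs of Theorems 1–3 do not need self-similarity. For $\nu>0$ and $A\ge1$, let $\mathcal V(\nu,A)$ be the class of variograms
$$\gamma(x)=\int_0^\infty(1-e^{-t|x|^2})\,\mu(dt),\tag{4.1}$$
where $\mu$ is a positive measure on $(0,\infty)$ with $\int\min(t,1)\,\mu(dt)<\infty$ and
$$\mu([T,2T])\le AT^{-\nu}\quad(T>0),\qquad \mu([T,2T])\ge A^{-1}T^{-\nu}\quad(T\ge A).\tag{4.2}$$

**Theorem 5.** *Theorems 1–3 hold for every $\gamma\in\mathcal V(\nu,A)$, with constants that depend only on $d$, $\nu$ and $A$.*

The variogram $|x|^\alpha$ has $\mu(dt)\propto t^{-1-\alpha/2}dt$, so it belongs to such a class with $\nu=\alpha/2$. The Matérn covariance $(\theta r)^\nu K_\nu(\theta r)$ has, up to a constant factor that does not affect ranks,
$$\mu(dt)=t^{-1-\nu}e^{-\theta^2/(4t)}dt.$$
For fixed $\nu$ and $\theta_1$, one value of $A$ serves for all $0<\theta\le\theta_1$. Hence neither the torus nor the bound on the rank grows as the correlation length tends to infinity. The case $\nu=1/2$ is the exponential covariance studied in Section 4 of Stein (2002).

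One further term reproduces a stationary covariance on the grid, and not only its variogram. After simulating the increments, draw the value at the origin from its conditional distribution given those increments. This adds a constant function to the drift in (2.1).

## APPENDIX

Sections A.1–A.4 prove Theorems 1–3 for $\gamma\in\mathcal V(\nu,A)$, which gives Theorem 5. The constants $c,C>0$ depend only on $d,\nu,A$ and may change from line to line. Section A.5 proves Theorem 4.

Fix an integer $J>d/2+\nu$, and put $L=2J(d+1)$ and $M=2L+1$. Summing (4.2) over dyadic intervals gives, for each fixed $p>\nu$,
$$\int\min(t,1)^p\,\mu(dt)\le C.\tag{A.1}$$

Functions on $[-1,1]^d$ will be even in each coordinate. For such a function $f$, let
$$\hat f(k)=\int_{[-1,1]^d}f(x)\prod_i\cos(\pi k_ix_i)\,dx,\qquad k\in\mathbb Z^d.$$
For $1\le i\le d$ and $0\le j<J$, let $D_{ij}f$ be the restriction of $\partial_i^{2j+1}f$ to the face $x_i=1$. It is a function of the vector $y\in[-1,1]^{d-1}$ of the other coordinates. On the cube or on a face, $\|\cdot\|_r$ is the largest supremum norm of a derivative of order at most $r$. Finally, put
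$$u_\omega(x)=1-\prod_i\cos(\omega_ix_i).$$
This is the average of $1-\cos(\sum_i\pm\,\omega_ix_i)$ over all choices of signs. Every positive multiple of $u_\omega$ is therefore the variogram of a sinusoidal drift of rank at most $2^{d+1}$.

### A.1 An Analytic Drift of Infinite Rank

The first step splits $\gamma$ into a periodic part with a spectral margin and an analytic variogram. Separating a Gaussian mixture by scales goes back to Ewald (1921). Subtracting boundary derivatives to speed the decay of Fourier coefficients is also classical (Lanczos 1966).

**Lemma 1.** *There are constants $c_1,\rho>0$, a continuous function $K$ that is even in each coordinate, and a function $w\ge0$ such that*
$$\gamma(x)=K(0)-K(x)+\int u_\omega(x)w(\omega)\,d\omega,\tag{A.2}$$
$$\hat K(k)\ge c_1(1+|k|)^{-2J}\quad\text{for all }k\in\mathbb Z^d,\tag{A.3}$$
$$\int|\omega|^2e^{\rho|\omega|}w(\omega)\,d\omega<\infty,\qquad\int|\omega|^{2J}e^{\rho|\omega|}w(\omega)\,d\omega\le C.\tag{A.4}$$

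**Proof.** In one dimension, write
$$g_t(x)=e^{-tx^2}=\int\cos(\omega x)s_t(\omega)\,d\omega,\qquad s_t(\omega)=(4\pi t)^{-1/2}e^{-\omega^2/(4t)}.$$
For $l\le2J$ we have $|g_t^{(l)}(x)|\le Ct^{l/2}e^{-3tx^2/4}$. Hence
$$|g_t^{(l)}(1)|\le Ce^{-t/2},\qquad\int_1^\infty|g_t^{(l)}(x)|\,dx\le Ct^{-1/2}e^{-t/2}.\tag{A.5}$$

The even functions $\omega^{2l+1}\sin\omega$, $0\le l<J$, are linearly independent on $[-1,1]$. So there are bounded even functions $\beta_0,\dots,\beta_{J-1}$, supported in $[-1,1]$, whose transforms $\psi_j(x)=\int\cos(\omega x)\beta_j(\omega)\,d\omega$ satisfy
$$\psi_j^{(2l+1)}(1)=1_{\{j=l\}},\qquad 0\le j,l<J.$$
Put
$$e_t=\sum_{j<J}g_t^{(2j+1)}(1)\psi_j,\qquad b_t=\sum_{j<J}g_t^{(2j+1)}(1)\beta_j .$$
Then $e_t$ and $g_t$ have the same odd derivatives at 1 up to order $2J-1$, and $|b_t|\le Ce^{-t/2}1_{[-1,1]}$.

Let $0<\delta\le\min(1/16,1/A)$ and $h(t)=(1-e^{-\delta t})^J$. Then
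$$h(t)\le\min\{1,(\delta t)^J\},\qquad e^{-\delta t}\le1-h(t)\le Je^{-\delta t}.$$
Until $\delta$ is fixed, no constant depends on it. Define
$$K(x)=\int h(t)\prod_i(g_t-e_t)(x_i)\,\mu(dt).$$
The measure $h\mu$ is finite by (A.1), and the product is bounded, so $K$ is continuous. By (4.1), identity (A.2) holds with $w=w_1+w_2$, where
$$w_1(\omega)=\int\{1-h(t)\}\prod_is_t(\omega_i)\,\mu(dt),$$
$$w_2(\omega)=\int h(t)\Big\{\prod_is_t(\omega_i)-\prod_i(s_t-b_t)(\omega_i)\Big\}\mu(dt).$$

*Positivity of $w$.* Expand the difference of products in $w_2$. Each term has at least one factor $b_t$. Let $\omega'$ collect the coordinates that carry a factor $s_t$. Where the term is nonzero, $|\omega'|\ge|\omega|-\sqrt d$. Since $t/4+|\omega'|^2/(4t)\ge|\omega'|/2$, the term is bounded in absolute value by
$$C(1+t^{-d/2})e^{-t/4}e^{-|\omega|/2}.$$
Because $J-d/2>\nu$, (A.1) gives
$$\int h(t)(1+t^{-d/2})e^{-t/4}\,\mu(dt)\le C\delta^J.\tag{A.6}$$
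Thus $|w_2(\omega)|\le C\delta^Je^{-|\omega|/2}$.

Restricting the integral for $w_1$ to $[T,2T]$, with $T=A+|\omega|$, gives
$$w_1(\omega)\ge cT^{-d/2-\nu}e^{-T/8-|\omega|/4}\ge ce^{-|\omega|/2}.$$
So $w\ge0$ for small $\delta$.

*Fourier coefficients of $K$.* For $k\in\mathbb Z$,
$$\int_{-1}^1(g_t-e_t)(x)\cos(\pi kx)\,dx=2\pi s_t(\pi k)-r_t(k),$$
where
$$r_t(k)=2\int_0^1e_t(x)\cos(\pi kx)\,dx+2\int_1^\infty g_t(x)\cos(\pi kx)\,dx.$$
For $k\ne0$, integrate by parts $2J$ times. The boundary terms with even derivatives contain $\sin0$ or $\sin\pi k$ and vanish. Those with odd derivatives vanish at 0 and cancel at 1. With (A.5), this gives, for all $k$,
$$|r_t(k)|\le C(1+t^{-1/2})e^{-t/2}(1+|k|)^{-2J}.$$
Also $s_t(\pi k)\le Ct^{-1/2}(1+t)^J(1+|k|)^{-2J}$.

Now take $k\in\mathbb Z^d$ and expand the product over the coordinates. Each term that contains a factor $r_t$ is at most $C(1+t^{-d/2})e^{-t/4}(1+|k|)^{-2J}$ in absolute value. By (A.6),
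$$\hat K(k)\ge\int h(t)(\pi/t)^{d/2}e^{-\pi^2|k|^2/(4t)}\mu(dt)-C\delta^J(1+|k|)^{-2J}.$$
On $[T,2T]$ with $T=(1+|k|)^2/\delta$, both $h$ and the exponential are bounded below. The integral is therefore at least $cT^{-d/2-\nu}$, and
$$\hat K(k)\ge(c\delta^{d/2+\nu}-C\delta^J)(1+|k|)^{-2J}.$$
Fix $\delta$ so small that this coefficient is positive and $w\ge0$.

*Moments.* Take $\rho=\sqrt\delta/2\le1/8$. The bound on $w_2$ takes care of its contribution to (A.4). For $w_1$, use $\rho|\omega|\le\delta t/2+|\omega|^2/(8t)$ to get, for $l=1$ and $l=J$,
$$\int|\omega|^{2l}e^{\rho|\omega|}w_1(\omega)\,d\omega\le C\int t^le^{-\delta t/2}\mu(dt).$$
This is finite for $l=1$, and at most $C$ for $l=J$ by (A.1). ∎

The margin in (A.3) allows $K$ to be perturbed.

**Lemma 2.** *There is a constant $c_*>0$ with the following property. Let $f\in C^{2J}([-1,1]^d)$ be even in each coordinate, with $\|f\|_{2J}\le c_*$ and $D_{ij}f=0$ for all $i,j$. Then the periodic extension of $K-f$ from $[-1,1]^d$ is a covariance function.*

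**Proof.** For $k\ne0$, integrate by parts $2J$ times in a coordinate for which $|k_i|$ is largest. All boundary terms vanish. Thus $|\hat f(k)|\le C\|f\|_{2J}(1+|k|)^{-2J}$, and this also holds for $k=0$. For small $c_*$, all Fourier coefficients of $K-f$ are nonnegative by (A.3). The periodic extension is continuous by evenness. It is therefore the limit of its Fejér means, which are positive definite. ∎

### A.2 Reduction to Finitely Many Frequencies

We use the following theorem of Richter (1957); see also Bayer and Teichmann (2006). Given a finite positive measure and $s$ integrable real functions, there is a positive measure on the same space, supported on at most $s$ points, that gives the same $s$ integrals.

We will ask for modest accuracy inside the cube and high accuracy only on its faces.

**Lemma 3.** *For integers $p,q\ge1$ there is a positive measure $\sigma$, supported on at most $C(p^d+q^{d-1})$ points, such that*
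$$\Delta(x)=\int u_\omega(x)w(\omega)\,d\omega-\int u_\omega(x)\,\sigma(d\omega)$$
*is smooth and satisfies*
$$\|\Delta\|_M\le Ce^{-cp},\qquad\|D_{ij}\Delta\|_M\le Ce^{-cq}\quad\text{for all }i,j.$$
*Moreover, all derivatives of $D_{ij}\Delta$ of order less than $M$ vanish at $y=0$.*

**Proof.** Consider the following functions of $\omega$:

1. $|\omega|^{2J}e^{\rho|\omega|}$, and the monomials of degrees $2,\dots,2J-1$;
2. the coefficients of $u_\omega$ in its tensor Chebyshev expansion on the cube, with all indices less than $p$;
3. the Chebyshev coefficients of each $D_{ij}u_\omega$, with all indices less than $q$;
4. the derivatives of each $D_{ij}u_\omega$ at $y=0$ of order less than $M$.

There are at most $C(p^d+q^{d-1})$ of them, and each is bounded by a multiple of $|\omega|^2e^{\rho|\omega|}$. Divide them by $|\omega|^2$ and apply Richter's theorem to the measure $|\omega|^2w(\omega)\,d\omega$ on $\mathbb R^d\setminus\{0\}$. Dividing the resulting weights by $|\omega|^2$ gives a measure $\sigma$ that integrates all the listed functions as $w(\omega)\,d\omega$ does.

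By (A.4), $\Delta$ extends analytically to $\{z\in\mathbb C^d:|\operatorname{Im}z|<\rho\}$ and can be differentiated under the integral sign. The function $u_\omega(z)$ differs from its Taylor polynomial in $\omega$ of degree $2J-1$ by at most $(|\omega||z|)^{2J}e^{|\omega||\operatorname{Im}z|}$. That polynomial has no constant or linear term, so by item 1 it contributes nothing to $\Delta$. Item 1 and (A.4) then give $|\Delta(z)|\le C|z|^{2J}$, uniformly in $p$ and $q$.

By Cauchy's estimates, $\Delta$ and the $D_{ij}\Delta$ are bounded by $C$ on fixed products of ellipses with foci $\pm1$. Their Chebyshev coefficients with multi-index $\kappa$ are therefore at most $Ce^{-c|\kappa|}$. The coefficients corresponding to items 2 and 3 vanish. Derivatives of order at most $M$ of Chebyshev polynomials grow only polynomially in the degree, so summing the remaining terms gives the two bounds. Item 4 gives the last assertion. ∎

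Let $W$ be the sinusoidal drift with variogram $\int u_\omega\,\sigma(d\omega)$. Suppose that $f$ satisfies the hypotheses of Lemma 2 and $f(0)=0$, and let $Y$ have the periodic covariance $K-f$. By (A.2), the variogram of $Y+W$ is
$$\gamma(x)+f(x)-\Delta(x),\qquad x\in[-1,1]^d.\tag{A.7}$$
Since $\Delta(0)=0$, it remains to find $f$ as in Lemma 2 that agrees with $\Delta$ at the required lags.

### A.3 Proofs of the Upper Bounds

Fix a smooth function $\chi$ that equals 1 on $(-\infty,1/8]$ and 0 on $[1/4,\infty)$. Let $P_j(s)=(|s|-1)^{2j+1}/(2j+1)!$. For $0<\varepsilon\le1/2$ and $f\in C^L$, define
$$Q_if(x)=\chi\Big(\frac{1-|x_i|}\varepsilon\Big)\sum_{j<J}P_j(x_i)\,D_{ij}f(y),\qquad E_\varepsilon f=\prod_{i=1}^d(I-Q_i)f,$$
where $y$ is $x$ with its $i$th coordinate removed. This product is the blending construction of Gordon (1971).

The $Q_i$ act on different variables and commute, and $D_{ij}Q_i=D_{ij}$. Hence $D_{ij}E_\varepsilon f=0$ for all $i,j$. Each term of $E_\varepsilon f-f$ is a product of cutoff factors and a derivative of some $D_{ij}f$ of order at most $2J(d-1)$. Consequently
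$$\|E_\varepsilon f\|_{2J}\le\|f\|_{2J}+C\varepsilon^{-2J}\max_{i,j}\|D_{ij}f\|_{2Jd}.\tag{A.8}$$

**Proof of Theorem 1.** In Lemma 3, take $p$ to be a large constant and $q=\lceil C\log(1/\varepsilon)\rceil$ with $C$ large. By (A.8), $f=E_\varepsilon\Delta$ satisfies the hypotheses of Lemma 2. The factor $\chi\{(1-|s|)/\varepsilon\}P_j(s)$ vanishes for $|s|\le1-\varepsilon$ and for $|s|=1$. So $f=\Delta$ at the stated lags, and (A.7) applies. The rank is at most $C(p^d+q^{d-1})\le C\log^{d-1}(1/\varepsilon)$. ∎

**Proof of the upper bound in Theorem 2(a).** Put $\lambda=N/(2n)\in[1,2]$. The variogram $\gamma(\lambda x)$ belongs to $\mathcal V(\nu,4^{1+\nu}A)$. Apply Theorem 1 to it with $\varepsilon=(N-2n+1)/(8n)$, and evaluate the resulting field at $x/\lambda$. The period is then $N/n$.

The rescaled lags have coordinates $2j/N$ with $|j|\le n$. If $N>2n$, their absolute values are at most $1-(N-2n)/N\le1-\varepsilon$. If $N=2n$, they lie in $[0,1-1/n]\cup\{1\}$. So the embedding is exact, and $\log(1/\varepsilon)\le C\ell$ gives the bound on the rank. ∎

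**Proof of the first assertion of Theorem 3.** Near the center of each face, we correct $\Delta$ inside the cusp between the unit ball and that face. Define
$$H_i(x)=\chi(|y|)\,\chi\Big(\frac{1-|x_i|}{|y|^2}\Big)\sum_{j<J}P_j(x_i)\,D_{ij}\Delta(y)$$
for $y\ne0$, and $H_i(x)=0$ for $y=0$.

If $H_i(x)\ne0$, then $0<|y|<1/4$ and $|x_i|>1-|y|^2/4$, so $|x|>1$. Thus $H_i$ vanishes on the unit ball. It also vanishes near the faces $x_l=\pm1$ with $l\ne i$.

Derivatives of order $r$ of the second cutoff are $O(|y|^{-2r})$. By Lemma 3 and Taylor's theorem, derivatives of order $r\le L$ of $D_{ij}\Delta$ are at most $Ce^{-cq}|y|^{M-r}$. So derivatives of order $r\le L$ of $H_i$ are at most $Ce^{-cq}|y|^{M-2r}$ for $y\ne0$. Since $M=2L+1$, it follows that $H_i\in C^L$ and $\|H_i\|_L\le Ce^{-cq}$.

Let $\Delta_1=\Delta-\sum_iH_i$. Then $D_{ij}\Delta_1=\{1-\chi(|y|)\}D_{ij}\Delta$, which vanishes for $|y|\le1/8$. Take $\varepsilon=1/200$ and $f=E_\varepsilon\Delta_1$.

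A term $Q_i\Delta_1$ can be nonzero only where $|x_i|>1-\varepsilon$ and $|y|>1/8$. A term with two or more of the $Q_i$ can be nonzero only where two coordinates exceed $1-\varepsilon$ in absolute value. Both regions lie outside the unit ball, so $f=\Delta$ for $|x|\le1$. By (A.8), $\|f\|_{2J}\le c_*$ when $p$ and $q$ are large constants. Now apply (A.7). ∎

### A.4 Proofs of the Lower Bounds

Write points as $(s,y)$ with $y\in\mathbb R^{d-1}$, and consider any embedding (2.1) on the grid. Let $\phi\ne0$ be a real function on $\{0,1/n,\dots,1\}^{d-1}$ with $\sum_y\phi(y)=0$. Put
$$V(s)=\sum_y\phi(y)Z(s,y),\qquad U(s)=\sum_y\phi(y)Y(s,y).$$
By (4.1), $\operatorname{cov}\{V(0),V(s)\}=G(s)$, where
$$G(s)=\int e^{-ts^2}\Phi(t)\,\mu(dt),\qquad\Phi(t)=\sum_{y,y'}\phi(y)\phi(y')e^{-t|y-y'|^2}.$$
The Gaussian kernel is strictly positive definite. So $\Phi>0$, and $G$ is strictly decreasing on $[0,\infty)$.

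Suppose that $\phi$ also satisfies the $2m$ linear conditions
$$\sum_y\phi(y)f_j(0,y)=0,\qquad\operatorname{cov}\{U(0),X_j\}=0,\qquad1\le j\le m.\tag{A.9}$$
Then $V(0)=U(0)$, and this variable is uncorrelated with the drift. Therefore
$$G(s)=\operatorname{cov}\{U(0),U(s)\},\qquad s=0,1/n,\dots,1.\tag{A.10}$$

**Proof of Theorem 2(b) and the second assertion of Theorem 3.** The process $U$ is stationary with period $N/n$. If $N<2n$, then (A.10) gives $G(1)=G(|1-N/n|)$, contrary to strict monotonicity. Hence no nonzero $\phi$ satisfies the $2m+1$ conditions above, and $2m+1\ge(n+1)^{d-1}$.

For a ball of diameter 1 and a period $P<2$, choose $a\in(P/2,1)$. After a translation, the ball contains $[0,a]\times B$ for a small ball $B\subset\mathbb R^{d-1}$. On any $2m+2$ points of $B$ there is a nonzero $\phi$ that satisfies the conditions. The same argument gives $G(a)=G(|a-P|)$, which is impossible because $|a-P|<a$. ∎

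**Proof of the lower bound in Theorem 2(a).** Put $r=N-2n+1$ and $\varepsilon=r/n$. We may assume that $\varepsilon$ is less than a small constant, since otherwise $\ell$ is bounded.

*Step 1: a consequence of periodicity.* Under (A.10), for $0\le j\le n$,
$$G(j/n)=\sum_\theta\lambda_\theta\cos(j\theta),\qquad\lambda_\theta\ge0,\quad N\theta\in2\pi\mathbb Z.$$
Since $2n-r=N-(2r-1)$,
$$\cos\{(n-r)\theta\}-\cos n\theta=2\sin\frac{(2n-r)\theta}2\,\sin\frac{r\theta}2\le\sin^2\frac{(2r-1)\theta}2+\sin^2\frac{r\theta}2.$$
Multiply by $\lambda_\theta$, sum over $\theta$, and use the monotonicity of $G$. This yields
$$G(1-\varepsilon)-G(1)\le G(0)-G(2\varepsilon).\tag{A.11}$$

*Step 2: the choice of $\phi$.* Suppose that an integer $k\le n$ satisfies
$$k^{d-1}>2m+J^{d-1}.\tag{A.12}$$
Let $b=\lfloor n/k\rfloor\ge n/(2k)$. Divide $\{0,1/n,\dots,(kb-1)/n\}^{d-1}$ into $k^{d-1}$ cubical blocks with $b$ points per side, indexed by $l\in\{0,\dots,k-1\}^{d-1}$. Let $\phi$ equal $n^{1-d}a_l$ on block $l$ and 0 elsewhere.

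By (A.12), the $a_l$ can be chosen so that $\max|a_l|=1$, conditions (A.9) hold, and $\phi$ annihilates all polynomials of degree less than $J$.

*Step 3: the right side of (A.11) is small.* Expand $e^{-t|y-y'|^2}$ in powers of $t$. Every monomial in the first $J$ terms has degree less than $J$ in $y$ or in $y'$. So $\Phi(t)\le Ct^J$. Also, since $1/n\le\varepsilon$,
$$\Phi(t)\le C\Big(\frac1n\sum_{|j|\le n}e^{-tj^2/n^2}\Big)^{d-1}\le C(\varepsilon+t^{-1/2}).$$
With $\kappa=\min(\nu,1)$,
$$\min(1,\varepsilon^2t)(\varepsilon+t^{-1/2})\le2\varepsilon\min(1,\varepsilon\sqrt t)\le2\varepsilon^{1+\kappa}t^{\kappa/2}.$$
Use the first bound on $\Phi$ for $t\le1$ and the second for $t>1$. By (4.2),
$$G(0)-G(2\varepsilon)\le\int\min(1,4\varepsilon^2t)\Phi(t)\,\mu(dt)\le C\varepsilon^{1+\kappa}.\tag{A.13}$$

*Step 4: the left side of (A.11) is not too small.* We use a Fourier argument of the kind that is standard for kernel matrices (Schaback 1995). Let $F(\xi)=\sum_y\phi(y)e^{\mathrm i\xi\cdot y}$. Then
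$$\Phi(t)=\int|F(\xi)|^2\prod_is_t(\xi_i)\,d\xi,\qquad|F(\xi)|=\Big|\sum_la_le^{\mathrm ib\,l\cdot\xi/n}\Big|\prod_i\Big|\frac{\sin\{b\xi_i/(2n)\}}{n\sin\{\xi_i/(2n)\}}\Big|.$$
On the cube $\max_i|\xi_i|\le\pi n/b$, each factor of the last product is at least $2b/(\pi n)$. By Parseval's identity, the integral of $|F|^2$ over this cube is at least
$$\Big(\frac{2b}{\pi n}\Big)^{2(d-1)}\Big(\frac{2\pi n}b\Big)^{d-1}\sum_la_l^2\ge k^{1-d}.$$
On the same cube, $|\xi_i|\le2\pi k$. It follows that $\Phi(t)\ge e^{-Ck}$ for $Ak\le t\le2Ak$. Since $e^{-t(1-\varepsilon)^2}-e^{-t}\ge\varepsilon te^{-t}$, integration over this interval gives
$$G(1-\varepsilon)-G(1)\ge\varepsilon e^{-C_1k}\tag{A.14}$$
for a constant $C_1$.

*Step 5: conclusion.* By (A.11), (A.13) and (A.14), assumption (A.12) implies $e^{-C_1k}\le C\varepsilon^\kappa$. Take
$$k=\lfloor c_3\log(1/\varepsilon)\rfloor,\qquad c_3=\min\{1,\kappa/(2C_1)\}.$$
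For small $\varepsilon$ we have $1\le k\le n$ and $e^{-C_1k}\ge\varepsilon^{\kappa/2}>C\varepsilon^\kappa$. So (A.12) fails for this $k$. That is, $2m+J^{d-1}\ge k^{d-1}$, and hence $1+m\ge c\ell^{d-1}$. ∎

### A.5 Proof of Theorem 4

Suppose that $K$ is a covariance function of the excluded form. Fix a smooth real function $\phi$ on $\mathbb R^{d-1}$, supported in $|y|\le1/2$, with $\int\phi=0$ and $v=\int y\phi(y)\,dy\ne0$. In this section constants may depend on $\phi$. For $0<\eta<1/6$, put
$$G(s)=\iint\phi(y)\phi(y')K\{s,\sqrt\eta\,(y-y')\}\,dy\,dy'.$$
This is a continuous covariance function with period 2. So $G(s)=\sum_{l\ge0}\lambda_l\cos(\pi ls)$ with summable $\lambda_l\ge0$.

The identity $5\cos\theta-8\cos2\theta+3\cos3\theta=4(1-\cos\theta)^2(3\cos\theta+2)$ gives
$$|5\cos\theta-8\cos2\theta+3\cos3\theta|\le20(1-\cos\theta)^2=10(3-4\cos\theta+\cos2\theta).$$
Apply this with $\theta=\pi l\eta$, and use $\cos\{\pi l(1-j\eta)\}=(-1)^l\cos j\theta$. Summing over $l$ gives
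$$|5G(1-\eta)-8G(1-2\eta)+3G(1-3\eta)|\le10\{3G(0)-4G(\eta)+G(2\eta)\}.\tag{A.15}$$

For $0\le s\le1-\eta$, the argument of $K$ lies in the unit ball. Because $\int\phi=0$, the terms $c_0+q$ contribute an amount that does not depend on $s$. On this range, therefore,
$$G(s)=\text{const}-\iint\phi(y)\phi(y')(s^2+\eta|y-y'|^2)^{\alpha/2}\,dy\,dy'.$$
The constant cancels on each side of (A.15).

We have $\iint\phi(y)\phi(y')|y-y'|^2\,dy\,dy'=-2|v|^2$. Expanding in $\eta$ gives, uniformly for $1-3\eta\le s\le1-\eta$,
$$G'(s)=-\alpha(2-\alpha)|v|^2\eta+O(\eta^2).$$
The left side of (A.15) is thus $2\alpha(2-\alpha)|v|^2\eta^2+O(\eta^3)$.

Since $\alpha>(5-d)/2$, we can choose $\kappa$ with
$$2-\alpha<\kappa<\min\{(d-1)/2,\;2-\alpha/2\}.$$
The function $\Phi(\tau)=\iint\phi(y)\phi(y')e^{-\tau|y-y'|^2}\,dy\,dy'$ satisfies $0\le\Phi(\tau)\le C\min(1,\tau^{-(d-1)/2})\le C\tau^{-\kappa}$. By (4.1), the right side of (A.15) is a constant multiple of
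$$\int_0^\infty(3-4e^{-t\eta^2}+e^{-4t\eta^2})\,\Phi(\eta t)\,t^{-1-\alpha/2}\,dt.$$
This is at most
$$C\int_0^\infty\min(1,t^2\eta^4)(\eta t)^{-\kappa}t^{-1-\alpha/2}\,dt\le C\eta^{\alpha+\kappa}=o(\eta^2).$$
So (A.15) fails for small $\eta$, a contradiction. ∎
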